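# The loss from feature pruning in principal component analysis under the generalized spiked population model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally correlated features are often pruned before principal component analysis (PCA), and in genetic data most markers are removed in this way. We ask how much of the resulting loss is unavoidable. For an arbitrary correlation matrix, we compare PCA on a subset of the features with PCA under any nonnegative weighting of all of them. We construct a subset that matches the weighted analysis at every level of accuracy once the signal variance is multiplied by $5/4+O(\beta)+o(1)$. Here $\beta$ is the sample size times the critical signal variance of the weighted analysis, and it is small when the features greatly outnumber the observations. Both the constant $5/4$ and the linear growth in $\beta$ are optimal. If the subset is limited to $k$ times the effective number of features, the optimal constant is $\max\{5/4,(1+1/k)^{1/2}\}$. In contrast, the usual rule of thresholding pairwise correlations can lose a factor of order $L/\log L$ in the effective number of features when correlations extend over $L$ features, whichever threshold is used. For Markov correlations we find its exact worst-case efficiency.

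## 1. Introduction

PCA is the standard way to infer population structure from genotypes. When the number of features $p$ and the sample size $n$ are both large, a sample principal component (PC) is informative only if the signal exceeds a critical level. Patterson, Price and Reich (2006) brought this phase transition into genetics and allowed for correlated markers through an effective number of features.

The generalized spiked population model of Bai and Yao (2012) locates the transition exactly for correlated features. Dey and Lee (2016) used it to find the limiting correlation between sample and population PC scores. They presented their methods as an alternative to pruning, which discards nearly 90% of the markers in their HapMap data and may therefore waste much information. The fraction discarded does not measure the loss, however. Clusters of redundant features inflate the non-spiked eigenvalues, so removing features can also help.

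A natural benchmark is the best weighting of the features, which includes the unpruned analysis and every pruned one. Weights based on local correlation were proposed by Zou et al. (2010) and Speed et al. (2012). Optimal weights are known for independent heteroscedastic noise (Hong et al., 2023), and Leeb and Romanov (2021) studied whitening. The closest comparison of subsets with weights is by Baharav et al. (2025), who showed that binary weights can be far from optimal for independent data sets with unequal signals. We know of no such comparison when the signal is spread evenly and the features differ through their correlations.

Spectral sparsification treats a related problem. The theorem of Batson, Spielman and Srivastava (2012) reweights the selected vectors and keeps a number of them proportional to the rank. Unweighted selection is possible by the results of Marcus, Spielman and Srivastava (2015) and Kyng, Luh and Song (2020). These control the spectral norm, whereas the PCA transition depends on the whole spectrum.

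In this paper we determine the worst-case cost of the best pruning, with no restriction on the correlation matrix, and give a polynomial-time algorithm that attains it. We then show that pairwise pruning can be much more costly.

Section 2 sets up the model and recalls the existing theory. Section 3 states the main results, and Section 4 describes the algorithm. Pairwise pruning is treated in Section 5, and Section 6 is a discussion. All proofs are in Appendix A.

## 2. Generalized spiked population model with weighted features

Suppose that $p/n\to\gamma$ and that the population eigenvalues have limiting distribution $H$. Put
$$\psi(\alpha)=\alpha+\gamma\alpha\int\frac{\lambda\,dH(\lambda)}{\alpha-\lambda}.$$
A spike $\lambda_1$ above the support of $H$ is called distant if $\psi'(\lambda_1)>0$.

**Result 1** (Dey and Lee, 2016, Theorem 3). *Assume the generalized spiked population model, with bounded covariance matrices and independent, identically distributed standardized entries having a finite fourth moment. If $\lambda_1$ is a simple distant spike, the squared correlation between its sample and population PC scores is $\psi'(\lambda_1)+o_P(1)$.*

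To compare different sets of features we must specify how the signal is distributed among them. We use the following model.

(A) The observations are independent copies of $\mu z+\epsilon$ given $\mu$, where $z\sim N(0,1)$ and $\epsilon\sim N_p(0,V)$ are independent. The correlation matrix $V=(r_{ij})$ is arbitrary.

(B) The loading vector is $\mu\sim N_p(0,\phi\Gamma)$, with $\Gamma=I$ or $\Gamma=V$. We call $\phi$ the signal variance.

(C) Feature $j$ is multiplied by $w_j^{1/2}$ before PCA. The weights are nonnegative, not all zero, and may depend on $V$ but not on $\mu$ or the data.

The choice $\Gamma=I$ corresponds to the independent loadings in the simulations of Dey and Lee. Under $\Gamma=V$ the loadings inherit the local correlation. Pruning to a set $S$ means $w=1_S$, and we then write $S$ in place of $w$.

Let $W=\operatorname{diag}(w)$, $V_w=W^{1/2}VW^{1/2}$ and $\Gamma_w=W^{1/2}\Gamma W^{1/2}$. For $N>0$, define $\alpha_N>\|V_w\|$ and the *critical signal variance* $\phi_N(w)$ by
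$$\operatorname{tr}\{V_w^2(\alpha_NI-V_w)^{-2}\}=N,\qquad \frac1{\phi_N(w)}=\operatorname{tr}\{\Gamma_w(\alpha_NI-V_w)^{-1}\}.\tag{2.1}$$
The second equation says that this signal variance places the spike at $\alpha_N$. The first says that the finite-sample version of $\psi'(\alpha_N)$ equals $1-N/n$. Thus $\phi_n(w)$ is the signal variance at which the spike becomes distant. The function $\phi_N(w)$ decreases in $N$ and is unchanged when $w$ is rescaled.

The following version of Result 1 makes this interpretation precise.

**Proposition 1.** *Assume (A)–(C). Let $n\to\infty$ with $p/n$ and $n\phi$ bounded, and suppose that $\phi\ge(1+\varepsilon)\phi_n(w)$ for a fixed $\varepsilon>0$. Define $N$ by $\phi_N(w)=\phi$. Then the squared correlation between the leading sample and population PC scores is $1-N/n+o_P(1)$. The squared correlation between the population PC score and $z$ is at least $(1+2N\phi)^{-1}-o_P(1)$.*

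We also use the *effective number of features*
$$M(w)=\frac{m(w)^2}{Q(w)},\qquad m(w)=\sum_jw_j,\qquad Q(w)=\sum_{i,j}w_iw_jr_{ij}^2 .$$
With $\rho=\|V_w\|/\|V_w\|_F$, we show in the appendix that
$$\frac{\sqrt{NM(w)}}{1+\rho\sqrt N}\le\frac1{\phi_N(w)}\le\sqrt{NM(w)}+N.\tag{2.2}$$
So $\phi_n(w)\approx\{nM(w)\}^{-1/2}$ when $n/M(w)$ and $n\rho^2$ are small. Outside this regime the whole spectrum of $V_w$ matters.

## 3. The loss from optimal pruning

### 3.1. Effective number of features

Let $M_*=\max_wM(w)$. The maximizing weights solve a convex quadratic program, and $M_*$ is the maximum diversity of the matrix $(r_{ij}^2)$ in the sense of Leinster and Meckes (2016). If every $r_{ij}^2$ is zero or one, a subset attains the maximum (Motzkin and Straus, 1965). In general it need not.

**Theorem 1.** *For every correlation matrix there is a set $S$ with $M(S)\ge\frac{16}{25}M_*$. The constant $16/25$ cannot be increased.*

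### 3.2. Critical signal variance

Our main result concerns the exact quantity (2.1). For $k>0$, put
$$\kappa_k=\max\{5/4,\ (1+1/k)^{1/2}\}.$$

**Theorem 2.** *For each $k>0$ there is a constant $C_k$ with the following property. Let $n$, $p$, $V$ and $w$ be arbitrary, and put $\beta=n\phi_n(w)$. There is a set $S$ with $|S|\le\lceil kM(w)\rceil$ such that, simultaneously for $N=1,\dots,n$,*
$$\phi_N(S)\le\kappa_k\,(1+C_k\beta)\Big(1+2\sqrt{\log(2N)/N}\Big)\,\phi_N(w).\tag{3.1}$$

By Proposition 1, the values of $N$ index the levels of accuracy. A single set therefore serves for all of them, and it can be chosen without knowing $\phi$.

Take $w$ to minimize $\phi_n$. Comparing it with unit weights through (2.2) gives
$$\beta\le(\|V\|n/p)^{1/2}+\|V\|n/p .$$
Hence, when $\|V\|$ is bounded and $n$ and $p/n$ are large, the best pruning raises the transition by at most about 25%. Since $\kappa_k=5/4$ for $k\ge16/9$, this guarantee needs only $\lceil 16M(w)/9\rceil$ features, however small a fraction of $p$ that is.

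### 3.3. Sharpness

**Theorem 3.** *(a) Fix $k>0$ and $\varepsilon>0$. For every $n$ there are $V$ and $w$ with $\beta\le\varepsilon$ such that*
$$\phi_n(S)\ge(\kappa_k-\varepsilon)\phi_n(w)$$
*for all $S$ with $|S|\le\lceil kM(w)\rceil$. If $k\ge16/9$, this holds for sets of every size. The matrix $V$ is block diagonal, and its block sizes and $p/n$ are bounded in terms of $k$ and $\varepsilon$.*

*(b) There are absolute constants $c,C>0$ such that, for every integer $b\ge1$ and all large multiples $p$ of four, the following holds with $n=b^2p$. There are $V$ and $w$ with $\|V\|\le2$ and $cb\le\beta\le Cb$ such that $\phi_n(S)\ge c\beta\,\phi_n(w)$ for all $S$.*

The worst-case cost of optimal pruning is thus of order $1+\beta$, and it tends to $5/4$ as $n\to\infty$ and $\beta\to0$.

## 4. The pruning algorithm

Let $v_1,\dots,v_p$ be the columns of $V^{1/2}$, which are unit vectors. The matrix $A(w)=\sum_jw_jv_jv_j^T$ has the same eigenvalues as $V_w$. Call $w$ *admissible* if $\|A(w)\|<1$, and in that case put
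$$G(w)=\{I-A(w)\}^{-1},\qquad \Phi(w)=\operatorname{tr}\big[\{G(w)-I\}^2\big].$$

The algorithm rounds the weights one at a time to zero or to a common level $h$. Independent rounding could create an eigenvalue above the spike, so each probability depends on the earlier decisions. Let $\sigma=1/\kappa_k\le4/5$.

(I) Rescale $w$ so that $\Phi(w)=n$. If $\beta>\sigma/100$ and $M(w)<64/\sigma^2$, return a single feature. If $\beta>\sigma/100$ and $M(w)\ge64/\sigma^2$, replace $w$ by $\sigma w/320$.

(II) With $m=m(w)$ and $Q=Q(w)$, set
$$s=\Big(1-\sum_jw_j^2/Q\Big)^{1/2},\qquad c=\frac{\sigma}{\max(s,\sigma)},\qquad h=\frac{(1-c^2s^2)Q}{\sigma m}.$$
Choose $0\le u_j\le\min(h,cw_j)$ with $\sum_ju_j=\sigma m$. Lemma 1 shows that this is possible.

(III) Start from $\xi=cw$. For $j=1,\dots,p$, set $\xi_j=0$ and compute
$$g_j=v_j^TG(\xi)v_j,\qquad \pi_j=\frac{u_j}{h}\Big(\frac1{g_j}-3h\Big)_+.$$
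If $\pi_j>0$ and changing $\xi_j$ to $h$ would increase $\Phi(\xi)$ by at most $h$, make that change with probability $\pi_j$.

(IV) Let $S=\{j:\xi_j=h\}$. If $|S|>\lceil\sigma m/h\rceil$, delete the surplus.

Each step is a rank-one update, so step (III) takes $O(p^3)$ operations. The output satisfies Theorem 2 with probability at least $1/3$. Since (3.1) can be checked from $V$, the algorithm can be repeated until it succeeds.

The use of a resolvent as a barrier is due to Batson, Spielman and Srivastava (2012). Randomized versions that control the barrier in expectation were given by Lee and Sun (2018) and Cohen, Musco and Pachocki (2020). Here the barrier is the quantity that determines $\psi'$, and step (II) leaves exactly enough room for the variance that rounding adds.

## 5. Comparison with pairwise pruning

In practice, features are removed until no squared correlation exceeds a threshold $\tau$ (Purcell et al., 2007). Call $S$ *$\tau$-pruned* if it is maximal subject to $r_{ij}^2\le\tau$ for all distinct $i,j\in S$. We state the comparison in terms of $M$. By (2.2), ratios of $M$ become inverse squared ratios of $\phi_n$ when the correlation pattern is repeated many more than $n$ times.

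### 5.1. General local correlation

**Theorem 4.** *Suppose that each feature is correlated with at most $L-1$ others, where $L\ge2$. Then for some $\tau$ there is a $\tau$-pruned set with*
$$M(S)\ge\frac{\log L}{L-1}M_*.$$
*Conversely, for $L=2^\ell$ there is such a matrix for which $M(S)\le25(1+\ell/2)M_*/L$ for every $\tau\in[0,1]$ and every $\tau$-pruned set.*

On the latter matrix, Theorem 1 still provides a subset with efficiency $16/25$. The large loss is therefore caused by the pairwise rule.

### 5.2. Markov correlation

Now let $r_{ij}^2=\exp(-|t_i-t_j|)$ for positions $t_1<\dots<t_p$. Equal spacing gives the AR(1) model used by Dey and Lee. Sequential pruning keeps the first feature, and then keeps each feature whose squared correlation with the last one kept is at most $\tau$.

**Theorem 5.** *For $0<\tau<1$, the infimum of $M(S)/M_*$ for sequential pruning, over all $p$ and all positions, is*
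$$e(\tau)=\Big[\max_{0\le f\le1}\Big(1+\frac{2\tau f}{1-\tau}\Big)\Big(1-f+\frac12\log\frac1\tau\Big)\Big]^{-1}.$$

Evaluating the formula gives $e(0.1)\approx0.46$, $e(0.2)\approx0.55$ and $e(0.5)\approx0.59$. The maximum is about $0.62$, near $\tau=0.365$.

## 6. Conclusions and discussion

Discarding most of the features need not cost much in high-dimensional PCA. A subset whose size is comparable to the effective number of features comes within a factor $5/4$ of the best weighting. Pairwise pruning is also within a constant factor under Markov correlation, but not in general. The subsets we construct retain some correlation, so the estimators of Dey and Lee remain relevant after pruning.

The results have several limitations. The matrix $V$ is treated as known, for example from a reference panel, and every feature has the same marginal signal variance. The benchmark excludes transformations that mix features, such as whitening. We have not optimized $C_k$, and the exact worst-case ratio at a fixed positive $\beta$ remains open.

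## Appendix A: Proofs

For admissible $w$, put $T(w)=\operatorname{tr}\{\Gamma_w(I-V_w)^{-1}\}$. Then $1/\phi_N(w)=T(w)$ whenever $\Phi(w)=N$. The function $\Phi$ increases in each weight. For $0<t\le1$,
$$\Phi(tw)\le t^2\Phi(w),\qquad tm\le T(tw)\le tT(w),\qquad Q\le\min(m,\Phi).\tag{A.1}$$
Here and below, an omitted argument is $w$. Rescaling $w$ gives, for every $N$,
$$1/\phi_N(w)\ge m\min\{1,(N/\Phi)^{1/2}\}.\tag{A.2}$$

Let $B=V_w(I-V_w)^{-1}$. We have $\|\Gamma_w\|_F^2\le Q$ and $\|\Gamma_w\|\le1$. The Cauchy–Schwarz inequality and the identity $(I+B)^2=(I+B)+B+B^2$ give
$$T\le m+\sqrt{Q\Phi},\qquad \operatorname{tr}\{\Gamma_w(I-V_w)^{-2}\}\le T+2\Phi.\tag{A.3}$$

When $\Phi=N$, we have $\sqrt Q\le\sqrt N\le\sqrt Q/(1-\rho\sqrt Q)$. Together with $m=\sqrt{MQ}$, (A.1) and (A.3), this proves (2.2).

**Proof of Proposition 1.** First scale $w$ so that $\alpha_n=1$, and write $\alpha_N=1+\delta$. By (A.3),
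$$\frac{\varepsilon}{1+\varepsilon}T(w)\le T(w)-T\Big(\frac w{1+\delta}\Big)\le\delta(1+2\beta)T(w).$$
Since $\beta\le n\phi$ is bounded, $\delta$ is bounded away from zero. Now rescale so that $\alpha_N=1$. Then $\|V_w\|\le(1+\delta)^{-1}$ and $N/n\le(1+\delta)^{-2}$.

The population covariance is $V_w+\tilde\mu\tilde\mu^T$, with $\tilde\mu=W^{1/2}\mu$. For $\alpha$ near one, $\tilde\mu^T(\alpha I-V_w)^{-1}\tilde\mu$ has mean $\phi T(w/\alpha)$ and variance $O(\phi^2Q)=O(1/n)$. By (A.1), the mean is at least $1/\alpha$ for $\alpha<1$ and at most $1/\alpha$ for $\alpha>1$. Hence the largest eigenvalue $\lambda_1$ tends to one in probability, and the other eigenvalues interlace those of $V_w$.

The squared correlation of the population PC score with $z$ is $\{\lambda_1\tilde\mu^T(\lambda_1I-V_w)^{-2}\tilde\mu\}^{-1}$. The same variance bound and (A.3) prove the last assertion.

Condition on $\mu$, and pass to a subsequence along which $p/n$ and the spectral distribution converge. Then $\psi'(1)=1-\lim N/n>0$. The $n\times n$ Gram matrix is $\lambda_1yy^T/n+K$, where $y\sim N_n(0,I)$ is the vector of standardized population PC scores. Here $K=Y\Lambda Y^T/n$, with $Y$ an independent standard Gaussian matrix and $\Lambda=\operatorname{diag}(\lambda_2,\dots,\lambda_p)$.

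For $\alpha>\lambda_2$ and independent standard Gaussian vectors $\zeta\in\mathbb R^n$ and $\zeta'\in\mathbb R^{p-1}$, the comparison inequality of Gordon (1985) gives
$$E\|Y\Lambda^{1/2}\|\le E\sup_{\|x\|=1}\big(\|\zeta\|\,\|\Lambda^{1/2}x\|+\zeta'^T\Lambda^{1/2}x\big)\le\big[\alpha\{n+\operatorname{tr}\Lambda(\alpha I-\Lambda)^{-1}\}\big]^{1/2}.$$
The second step is the Cauchy–Schwarz inequality with $x^T\Lambda x+x^T(\alpha I-\Lambda)x=\alpha$. By Gaussian concentration, $\|K\|\le\psi(\alpha)+o_P(1)$. This is below $\psi(1)$ if $\alpha$ is slightly less than one.

The Marčenko–Pastur theorem (see Silverstein and Choi, 1995) now gives $y^T\{\psi(\alpha)I-K\}^{-1}y/n\to1/\alpha$ for $\alpha$ near one. The derivatives converge too, by convexity in the spectral parameter. So the top eigenvalue $d$ tends to $\psi(1)$. Its eigenvector is proportional to $(dI-K)^{-1}y$, whose squared cosine with $y$ tends to $\psi'(1)$. ∎

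**Proof of Theorem 1.** We first justify step (II).

**Lemma 1.** *For $0<\sigma\le4/5$ the numbers $u_j$ of step (II) exist, and*
$$h\sum_ju_j+c^2\Big(Q-\sum_jw_j^2\Big)=Q,\qquad \frac{\sigma m}h\le\frac{\sigma^2}{1-\sigma^2}M.\tag{A.4}$$

*Proof.* Both relations follow from the definition of $h$ and from $cs\le\sigma$. Since $\min(h,y)\ge y-y^2/(4h)$,
$$\frac1m\sum_j\min(h,cw_j)\ge c-\frac{\sigma c^2(1-s^2)}{4(1-c^2s^2)}.$$
It suffices to show that the right side is at least $\sigma$. If $c=1$, it equals $1-\sigma/4\ge\sigma$. Otherwise $cs=\sigma$ and $\sigma\le c<1$. The right side minus $\sigma$ is then
$$(c-\sigma)\Big\{1-\frac{\sigma(c+\sigma)}{4(1-\sigma^2)}\Big\}\ge(c-\sigma)\Big\{1-\frac{\sigma}{4(1-\sigma)}\Big\}\ge0.\qquad∎$$

Take $\sigma=4/5$. Independently for each $j$, let $\xi_j=h$ with probability $u_j/h$ and $\xi_j=0$ otherwise. Then $Em(\xi)=4m/5$, and by (A.4),
$$EQ(\xi)=h\sum_ju_j+\sum_{i\ne j}u_iu_jr_{ij}^2\le Q.$$
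If $M_0=\max_SM(S)$, then $m(\xi)\le\{M_0Q(\xi)\}^{1/2}$ for every outcome. Taking expectations gives $M_0\ge\frac{16}{25}M(w)$.

For sharpness, fix integers $J\ge2$ and $q\ge1$. Take $2qJ$ uncorrelated features, together with $3q$ independent blocks of size $J^2$ having common correlation $J^{-1/2}$. Give weight one to the uncorrelated features and weight $\{1+(J^2-1)/J\}^{-1}$ to the rest. Then $\sum_jr_{ij}^2w_j=1$ for every $i$, so
$$M(w)=m(w)\ge5q(J-1).$$

Let $S$ contain $s_l$ features of block $l$, and write $|S|=5qJt$. Then $\sum_ls_l\ge5qJ(t-2/5)_+$, and
$$Q(S)=|S|+\frac1J\sum_ls_l(s_l-1)\ge5q(J-1)\Big\{t+\frac53\Big(t-\frac25\Big)_+^2\Big\}.$$
The expression in braces is at least $25t^2/16$. This is clear for $t\le2/5$, and otherwise it follows from
$$\frac{16}{25}\Big\{t+\frac53\Big(t-\frac25\Big)^2\Big\}-t^2=\frac1{15}\Big(t-\frac85\Big)^2.$$
Thus $M(S)\le\frac{16}{25}\{J/(J-1)\}^2M(w)$ for all $S$ and $q$. Let $J\to\infty$. ∎

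**Proof of Theorem 2.** The main step is the following lemma, which is proved afterwards.

**Lemma 2.** *Let $w$ be admissible, and let $t_1,\dots,t_n\in(0,1]$ satisfy $\Phi(t_Nw)\le N$. Steps (II)–(IV) produce a set $S$ with $|S|\le\lceil kM\rceil$ for which $h1_S$ is admissible. With probability at least $1/3$,*
$$h|S|\ge\sigma m-20\Phi(w)-2\sqrt Q,$$
$$\Phi(t_Nh1_S)\le N+4\sqrt{N\log(2N)}\qquad(N=1,\dots,n).$$

Scale $w$ so that $\Phi(w)=n$, and choose $t_N$ with $\Phi(t_Nw)=N$. Then $\beta=n/T$. By (A.1) and (A.3),
$$T\le m+n,\qquad T\le m+\sqrt{mn}\le m+T/2+m\beta/2 .$$
These give $T/m\le1+\beta T/m$ and $T/m\le2+\beta$. Treating $\beta\le1$ and $\beta>1$ separately, we obtain $T/m\le1+3\beta$. Therefore
$$1/\phi_N(w)=T(t_Nw)\le t_Nm(1+3\beta).$$
If a nonempty set $S$ satisfies the second conclusion of Lemma 2, then (A.2) applied to $t_Nh1_S$ yields
$$\frac{\phi_N(S)}{\phi_N(w)}\le\frac{m}{h|S|}(1+3\beta)\Big(1+2\sqrt{\log(2N)/N}\Big).\tag{A.5}$$

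Suppose that $\beta\le\sigma/100$. Since $\sqrt Q\le n\le\beta(1+3\beta)m$, Lemma 2 gives $h|S|\ge(\sigma-23\beta)m$. Then (A.5) implies (3.1).

Suppose that $\beta>\sigma/100$. It now suffices to prove (3.1) with $\kappa_k(1+C_k\beta)$ replaced by a multiple of $1+\beta$ that depends only on $k$.

If $M\ge64/\sigma^2$, apply Lemma 2 to $\delta w$ with $\delta=\sigma/320$ and the same $t_N$. Since $\Phi(\delta w)\le4\delta^2Q\le4\delta^2m$,
$$h|S|\ge\delta m(\sigma-80\delta-2M^{-1/2})\ge\delta\sigma m/2,$$
and (A.5) applies.

If $M<64/\sigma^2$, take a single feature, for which $\phi_N=N^{-1/2}$. For admissible weights, $Q\le m$ implies $Q\le M$. Hence (A.3) gives $1/\phi_N(w)\le2\sqrt{NM}$, and the ratio is at most $16/\sigma$. ∎

**Proof of Lemma 2.** The size bound follows from (A.4), because $\sigma^2/(1-\sigma^2)\le k$.

*A single step.* Let $\xi^-$ be the current vector at step $j$, with coordinate $j$ set to zero. Write $G=G(\xi^-)$, $v=v_j$ and $g=g_j\ge1$. A weight $x\ge0$ in coordinate $j$ is admissible exactly when $xg<1$. This holds for $x=cw_j$ by induction, and for $x=h$ if $\pi_j>0$. So $\xi$ stays admissible throughout.

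With $y(x)=x/(1-xg)$ and $e_j$ the $j$th coordinate vector, the Sherman–Morrison formula gives
$$G(\xi^-+xe_j)=G+y(x)\,Gvv^TG,\tag{A.6}$$
$$\Phi(\xi^-+xe_j)-\Phi(\xi^-)=2y(x)a+y(x)^2b^2,\tag{A.7}$$
where $a=v^TG^2(G-I)v\ge0$ and $b=v^TG^2v\ge1$. The Cauchy–Schwarz inequality and the bound $\lambda^3\le1+3\lambda^2(\lambda-1)$ for $\lambda\ge1$ give
$$b^2\le g\,v^TG^3v\le g(1+3a).$$

For $0<t\le1$, put $\Delta_j(t)=\Phi\{t(\xi^-+he_j)\}-\Phi(t\xi^-)$ if $\pi_j>0$, and $\Delta_j(t)=0$ otherwise. If $\pi_j>0$, then $\eta=hg<1/3$, and
$$\pi_j\Delta_j(1)\le\frac{1-3\eta}{(1-\eta)^2}\Big\{\frac{(2+\eta)u_ja}{g}+hu_j\Big\}\le2u_ja+hu_j.$$
On the other hand, (A.7) at $x=cw_j$ is at least $2cw_ja+c^2w_j^2$. Since $u_j\le cw_j$, we have proved the case $t=1$ of
$$\pi_j\Delta_j(t)\le\Phi\{t(\xi^-+cw_je_j)\}-\Phi(t\xi^-)+t^2(hu_j-c^2w_j^2).\tag{A.8}$$

For $t<1$, apply the same argument to $t\xi^-$, $tw$, $tu$ and $th$. This scaling decreases $g$, so the corresponding probability is at least $\pi_j$, and (A.8) follows. The scaling also multiplies $y(h)$ and $a$ by at most $t$, and it does not increase $b$. Hence $\Delta_j(t)\le t^2\Delta_j(1)$.

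*The total change in $\Phi$.* Let $\xi$ now denote the vector at the end of step (III). Let $I_j$ be the indicator of $\Delta_j(1)\le h$. The variables $D_j=1\{\xi_j=h\}-I_j\pi_j$ are martingale differences. Put $Z(t)=\sum_jD_j\Delta_j(t)$. Summing (A.8) over the steps and using (A.4) and (A.1),
$$\begin{aligned}\Phi(t\xi)+\sum_j(1-I_j)\pi_j\Delta_j(t)&\le\Phi(tcw)+t^2(1-c^2)Q+Z(t)\\&\le\Phi(tw)+Z(t).\end{aligned}\tag{A.9}$$

The increments of $Z(t)$ are bounded by $t^2h$, and they vanish unless $h<1/3$. Its predictable variance is at most $t^4h\sum_ju_j\le t^4Q\le\Phi(tw)$. The inequality of Freedman (1975) therefore gives
$$P\{Z(t_N)>\lambda\}\le\exp\Big\{-\frac{\lambda^2}{2(N+\lambda/3)}\Big\}.$$
For $\lambda=4\sqrt{N\log(2N)}\le4N$, this is at most $(2N)^{-3}$. These probabilities sum to less than $1/6$. Outside the corresponding events, (A.9) gives the second conclusion of the lemma.

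*The retained weight.* Write
$$m(\xi)=\sigma m-R+h\sum_jD_j,\qquad R=\sum_j(u_j-I_jh\pi_j)\ge0.$$
Since $1-1/g\le g-1$,
$$R\le\sum_ju_j(g_j-1)+3h\sum_ju_j+\sum_j(1-I_j)h\pi_j.\tag{A.10}$$

At step $j$, the conditional mean of $y(\xi_j)$ is at most $u_j\le y(cw_j)$. By (A.6), the successive resolvents form a supermartingale in the positive semidefinite order. Setting a coordinate to zero can only decrease the resolvent, so $Eg_j\le v_j^TG(w)v_j$. The first sum in (A.10) thus has mean at most
$$\operatorname{tr}[A(w)\{G(w)-I\}]\le\Phi(w).$$
The second term is at most $3Q\le3\Phi(w)$. In the third, $h<\Delta_j(1)$ whenever $I_j=0$. Taking expectations in (A.9) at $t=1$ bounds its mean by $\Phi(w)$.

Hence $ER\le5\Phi(w)$. Also, $E(h\sum_jD_j)^2\le h\sum_ju_j\le Q$. Each of the events $R>20\Phi(w)$ and $|h\sum_jD_j|>2\sqrt Q$ has probability at most $1/4$. The total failure probability is therefore at most $2/3$.

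Finally, a deletion in step (IV) decreases $\Phi$ and leaves $h|S|\ge\sigma m$, so both conclusions persist. ∎

**Proof of Theorem 3.** (a) For $k\ge16/9$, use the example in the proof of Theorem 1. For $k<16/9$, use only $q$ of its blocks, so that $q(J-1)\le M(w)\le qJ$. A set of size $qJt$ then has $Q(S)\ge q(J-1)(t+t^2)$, and so
$$M(S)\le\Big(\frac J{J-1}\Big)^2\frac t{1+t}M(w).$$
The size restriction gives $t\le k+1/(qJ)$.

In both cases take $J$ large, and then $q=Kn$ with $K$ large. Then $n\rho^2$ and $n/M(w)$ are $O(1/K)$. Apply the lower bound in (2.2) to $w$ and the upper bound to $S$.

(b) Put $r=3p/4$ and $Z=YY^T/r$, where $Y$ is a $p\times r$ standard Gaussian matrix. Split the features into two equal classes. Let $\mathcal E$ be diagonal, with entries $1/10$ on the first class and $1/5$ on the second. Define
$$A=I-\mathcal E^{1/2}Z\mathcal E^{1/2},\qquad w_j=A_{jj},\qquad V=W^{-1/2}AW^{-1/2}.$$
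Almost surely, $\|Z\|\to(1+\sqrt{4/3})^2<4.7$ and $\|W-I+\mathcal E\|\to0$. So, for large $p$, $V$ is a correlation matrix with $\|V\|\le2$.

The eigenvalues of $V_w=A$ lie in $[0.05,1]$, and $p/4$ of them equal one. With $n=b^2p$, (2.1) gives $1/(2b)\le\alpha_n-1\le1/b$. Thus $1/\phi_n(w)$ is of order $bp$, and $\beta$ is of order $b$. It remains to show that $1/\phi_n(S)\le Cp$ for every $S$.

Let $\alpha>1$ be the value of $\alpha_n$ for $S$, and restrict all matrices to the coordinates in $S$. We have $1/\phi_n(S)\le2\operatorname{tr}(\alpha I-V)^{-1}$, so we may assume that $\alpha\le3$. Write
$$\alpha I-V=DUD,\qquad D=(\mathcal EW^{-1})^{1/2},\qquad U=\mathcal E^{-1}(\alpha W-I)+Z\succ0.$$
The entries of $D$ are bounded above and below, and $\operatorname{tr}(\alpha I-V)^{-2}\le2(p+n)$. Hence $\operatorname{tr}U^{-2}\le Cn$. For $t=1/(10b^2)$,
$$\operatorname{tr}U^{-1}\le\operatorname{tr}(U+tI)^{-1}+t\operatorname{tr}U^{-2}\le\operatorname{tr}(U+tI)^{-1}+Cp.$$
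We show that $r^{-1}\operatorname{tr}(U+tI)^{-1}\le12+o(1)$, uniformly in $S$.

Up to $o(1)$ in norm, $U$ is $Z$ plus a diagonal matrix with entries $d_1=9\alpha-10$ and $d_2=4\alpha-5$ on the two classes. Fix $S$ and $\alpha$. The trace of a Lipschitz function of this matrix, divided by $r$, is an $O(1/p)$-Lipschitz function of $Y$ on $\{\|Z\|\le5\}$. On that event, deviations of a fixed size have probability $e^{-cp^2}$ by Gaussian concentration. We may therefore take a union bound over all $2^p$ sets, for each member of a countable dense family of test functions and values of $\alpha$.

It follows that, almost surely, every sequence of sets has the same limiting spectral measures as a deterministic sequence with the same class counts. Pass to a subsequence along which $\alpha$ converges and the class counts divided by $r$ tend to $y_1,y_2\le2/3$. If both limits vanish there is nothing to prove.

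Otherwise, by Silverstein and Bai (1995), the limit $g(t)$ of $r^{-1}\operatorname{tr}(U+tI)^{-1}$ satisfies
$$g=\sum_i\frac{y_i}{a_i},\qquad a_i=d_i+t+\theta,\qquad \theta=\frac1{1+g}.$$
The limiting measure is supported on $[0,\infty)$, so this equation holds for all $t>0$. Since $g$ is finite, continuity from $t=\infty$ shows that $a_i>0$ whenever $y_i>0$. Differentiation gives
$$g'\Big(1-\theta^2\sum_i\frac{y_i}{a_i^2}\Big)=-\sum_i\frac{y_i}{a_i^2}.$$
As $g'<0$, we conclude that $\theta^2\sum_iy_i/a_i^2<1$. Consequently, each term on the right of
$$1-\theta=\sum_iy_i\theta/a_i$$
is at most $\sqrt{2/3}$. Recall that $t\le0.1$. There are three cases.

- If one $y_i$ vanishes, then $\theta\ge1-\sqrt{2/3}$.
- If both are positive and $\alpha\le1.1$, then $a_2>0$ gives $\theta>1/2$.
- If both are positive and $\alpha>1.1$, then $a_1>d_1-d_2>1/2$. Hence $1-\theta\le\sqrt{2/3}+4\theta/3$.

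In each case $\theta>1/13$, that is, $g<12$. ∎

**Proof of Theorem 4.** For $\tau<1$, let $a(\tau)$ be the independence number of the graph that joins distinct features with $r_{ij}^2>\tau$. The theorem of Motzkin and Straus (1965) states that
$$\sum_{i,j:\ r_{ij}^2>\tau}w_iw_j\ge\frac{m^2}{a(\tau)},$$
where the sum includes $i=j$. A largest independent set is $\tau$-pruned and has $M(S)\ge a(\tau)/\{1+(L-1)\tau\}$. Let $M_0$ be the largest value of $M(S)$ over all $\tau$ and all $\tau$-pruned sets. Integrating over $\tau$,
$$Q\ge\frac{m^2}{M_0}\int_0^1\frac{d\tau}{1+(L-1)\tau}=\frac{m^2\log L}{M_0(L-1)}.$$
This proves the first claim.

For the converse we use independent blocks of size $L$, of two kinds. A tree block is indexed by the leaves of a binary tree of height $\ell$. It has $r_{ij}=2^{-d/2}$ when the lowest common ancestor of $i$ and $j$ has height $d$. This matrix is a nonnegative combination of all-ones matrices on subtrees, so it is a correlation matrix. A flat block of type $d$ has all off-diagonal correlations equal to $2^{-d/2}$.

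Take $L$ tree blocks, and $L2^{-d}$ flat blocks of type $d$ for each $d=1,\dots,\ell$. Unit weights on the tree blocks give $M_*\ge L^2/(1+\ell/2)$.

Let $S$ be $\tau$-pruned. If $\tau<1/L$, it contains one feature from each block, and $M(S)\le2L$. Otherwise, let $d\ge1$ be the smallest integer with $2^{-d}\le\tau$. Then $S$ contains at most one leaf of each subtree of height $d-1$. It contains every flat block of type at least $d$, and one feature from each remaining flat block. Thus $|S|\le5L^22^{-d}$. The flat blocks of type $d$ alone give $Q(S)\ge L^34^{-d}$. Hence $M(S)\le25L$. ∎

**Proof of Theorem 5.** Put $t_0=-\infty$ and $t_{p+1}=\infty$. The positive weights
$$w_j=\frac12\Big(\tanh\frac{t_j-t_{j-1}}2+\tanh\frac{t_{j+1}-t_j}2\Big)$$
satisfy $\sum_jr_{ij}^2w_j=1$ for every $i$ (Leinster and Willerton, 2013). Since $(r_{ij}^2)$ is positive definite, the Cauchy–Schwarz inequality shows that they are optimal. Therefore
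$$M_*=\sum_{j=1}^p\tanh\frac{t_{j+1}-t_j}2 .$$

Let $\delta=\log(1/\tau)$. For $i\in S$, let $d_i\ge\delta$ be the distance to the next retained feature, with $d_i=\infty$ for the last one. Put $f_i=e^{-d_i}/\tau\in[0,1]$. The features discarded after $i$, and before the next retained one, lie within $\delta$ of $t_i$. Together with $i$, they contribute to $M_*$ at most
$$\frac\delta2+\tanh\frac{d_i-\delta}2\le\frac\delta2+1-f_i.$$
The squared correlations of $i$ with the later retained features sum to at most $\tau f_i/(1-\tau)$. If $f$ is the mean of the $f_i$, then
$$\frac{M_*}{M(S)}=\frac{M_*}{|S|}\cdot\frac{Q(S)}{|S|}\le\Big(1-f+\frac\delta2\Big)\Big(1+\frac{2\tau f}{1-\tau}\Big).$$

To approach equality for a given $f$, fill one long interval densely with features, so that it supplies a fraction $f$ of $S$. Obtain the rest of $S$ from widely separated, densely filled intervals of length just below $\delta$. ∎
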